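# Drawing Formigrams Without Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

A dendrogram can always be drawn without crossings, but a formigram in general cannot. We ask how much a formigram must be changed, in the interleaving distance of Kim and Mémoli, before it can be. Equivalently, we ask how well the grouping history of a flock can be imitated by animals confined to a line.

To answer this, we introduce the *span* of a formigram. It is the largest clearance with which two walkers, moving back and forth in time together, can trade places on the formigram. The span is stable and computable in polynomial time. For every formigram whose individuals are present at all times, we prove that the distance to the crossing-free formigrams lies between one half of the span and four times the span. The constant one half is sharp.

The proof gives a polynomial time algorithm that finds a crossing-free formigram within 7 times the optimal distance. We also show that no factor below 2 is possible unless P = NP.

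## 1 Introduction

Kim and Mémoli [14] introduced formigrams to summarize and visualize how groups of moving individuals merge and split. A formigram is displayed with time on the horizontal axis and one strand for each group. When groups only merge, the display is a dendrogram, and the strands can be ordered so that none cross. When groups also split, crossings may be unavoidable, and the picture then shows encounters that never took place.

The same authors defined a distance $d_{\mathrm I}^{\mathrm F}$ between formigrams, measured in units of time. This makes it possible to pay for a clean picture with accuracy:

*How far is a given formigram from one that can be drawn without crossings, and what is the obstruction?*

A perturbation may shift events, reorder them, and create or erase meetings, so it can change the underlying graph completely. We show that, up to a universal constant, there is nevertheless only one obstruction: two points on a line cannot trade places without meeting.

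**Related work.** Kim and Mémoli [15] point out that formigrams need not be planar, with an example due to Z. Smith, and use barcodes for visualization instead. They also study a smoothing operation, related to one of Buchin et al. [5]. Section 3.3 shows that smoothing does not answer our question.

Whether a graph with prescribed vertex heights has a crossing-free drawing with monotone edges is the *level planarity* problem, which is solvable in linear time [13]. Randerath et al. [19] and Healy and Kuusik [11] proposed a parity test on pairs of vertices. Its correctness follows from a Hanani–Tutte theorem of Fulek et al. [9], as shown in [4], although the original embedding procedures can fail [8]. The span is a quantitative form of this test. For finite formigrams, the case of span zero in our main theorem follows from these results.

When crossings are unavoidable, minimizing their number in a Reeb graph is NP-hard [6]. So is deciding whether a fixed graph becomes level planar when each height is chosen from a prescribed set [2]. The closest approximation result we know concerns a different, static problem: Chepoi and Seston [7] fit a single linear order to a dissimilarity within a factor 16. We know of no earlier guarantee or hardness result for removing crossings in an interleaving distance.

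We borrow the word *span* from Lelek's invariant of continua [17]. In that setting the analogue of our theorem fails, since span zero does not imply chainability [12].

**Our contributions.** Write $\Delta(\theta)$ for the distance from $\theta$ to the crossing-free formigrams.

1. We prove that $\frac12\operatorname{span}(\theta)\le\Delta(\theta)\le4\operatorname{span}(\theta)$, whatever the number of individuals or events (Theorem 1). We also show that the span is stable (Theorem 2).
2. We compute the span, and a crossing-free formigram within distance $7\Delta(\theta)$ of $\theta$, in polynomial time (Theorem 4).
3. We prove that approximating $\Delta$ within any factor below 2 is NP-hard (Theorem 5).

## 2 Background

### 2.1 Formigrams and their distance

**Formigrams.** Let $\mathcal P(X)$ be the set of partitions of a non-empty finite set $X$. We write $P\le Q$ when $P$ refines $Q$, and $\bigvee$ for the finest common coarsening. A *formigram* over $X$ is a map $\theta:\mathbf R\to\mathcal P(X)$ with two properties.

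- Its discontinuities, called *critical points*, form a locally finite set.
- (Comparability) For every $c$, we have $\theta(c\pm\eta)\le\theta(c)$ for all small $\eta>0$.

We call $\theta$ *finite* if it has finitely many critical points. Inequalities between formigrams are meant pointwise.

The definition in [14] also lets individuals appear and disappear. We exclude this throughout. Every formigram obtained from a dynamic metric space in [14, Theorem 4] is of the kind considered here.

**Smoothing.** Put $[t]^\varepsilon=[t-\varepsilon,t+\varepsilon]$ and $S_\varepsilon\theta(t)=\bigvee_{s\in[t]^\varepsilon}\theta(s)$. By comparability, this partition does not change when the interval is slightly enlarged. It follows that $S_\varepsilon\theta$ is a formigram. Its critical points have the form $c\pm\varepsilon$ with $c$ critical for $\theta$.

**The interleaving distance.** Let $\theta,\theta'$ be formigrams over $X,Y$. An *$\varepsilon$-correspondence* is a set $R\subset X\times Y$, projecting onto both factors, such that for all $(x,y),(x',y')\in R$ and all $t$:

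- if $x,x'$ share a block of $\theta(t)$, then $y,y'$ share a block of $S_\varepsilon\theta'(t)$;
- if $y,y'$ share a block of $\theta'(t)$, then $x,x'$ share a block of $S_\varepsilon\theta(t)$.

The distance $d_{\mathrm I}^{\mathrm F}(\theta,\theta')$ is the infimum of the $\varepsilon$ for which such an $R$ exists. In particular, it is at most $\varepsilon$ if $X=Y$, $\theta\le S_\varepsilon\theta'$ and $\theta'\le S_\varepsilon\theta$.

### 2.2 An ultrametric at each time

For a formigram $\theta$ over $X$, define
$$u_t(x,x')=\min\{r\ge0: x,x'\text{ share a block of }S_r\theta(t)\},$$
with value $\infty$ if there is no such $r$. Thus $u_t(x,x')=0$ exactly when $x,x'$ share a block of $\theta(t)$. The last part of the next lemma is a form of the pairwise description of $d_{\mathrm I}^{\mathrm F}$ in [16].

**Lemma 1.**

1. *$u_t(x,z)\le\max\{u_t(x,y),u_t(y,z)\}$. Hence $u_t(x,x')<u_t(x,y)$ implies $u_t(x',y)=u_t(x,y)$.*
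2. *$u_s(x,y)\le u_t(x,y)+|s-t|$.*
3. *Let $R$ be an $\varepsilon$-correspondence between $\theta$ and $\theta'$, and let $u'$ be associated with $\theta'$. For $(x,y),(x',y')\in R$, each of $u_t(x,x')$ and $u'_t(y,y')$ is at most the other plus $\varepsilon$.*

**Proof.** Part 1 holds because $S_r\theta(t)$ is a partition that coarsens with $r$. Part 2 holds because $[t]^r\subset[s]^{r+|s-t|}$.

For part 3, let $r=u_t(x,x')<\infty$. There are $x=x_0,\dots,x_k=x'$ and times $s_i\in[t]^r$ such that $x_{i-1},x_i$ share a block of $\theta(s_i)$. Choose $y_i$ with $(x_i,y_i)\in R$, $y_0=y$ and $y_k=y'$. Then $y_{i-1},y_i$ share a block of $S_\varepsilon\theta'(s_i)\le S_{r+\varepsilon}\theta'(t)$. Hence $u'_t(y,y')\le r+\varepsilon$. The other inequality is symmetric. $\square$

## 3 The distance to a drawable formigram

### 3.1 Drawable formigrams

**Drawings.** A *drawing* of a formigram $\varphi$ over $Y$ is a family of continuous functions $p_y:\mathbf R\to\mathbf R$, for $y\in Y$, such that $p_y(t)=p_{y'}(t)$ if and only if $y,y'$ share a block of $\varphi(t)$. Individuals may change order while they are together, but different groups never touch. We call $\varphi$ *drawable* if it has a drawing, and put
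$$\Delta(\theta)=\inf\{d_{\mathrm I}^{\mathrm F}(\theta,\varphi):\varphi\text{ is a drawable formigram over some finite set}\}.$$

**Motions on a line.** For a tame dynamic metric space $\gamma$, let $C_\delta(\gamma)$ be its single linkage formigram at scale $\delta$ [14, Section 4]. Its blocks at time $t$ are the components of the graph joining points at distance at most $\delta$.

**Proposition 1.** *For every $\delta>0$, $\Delta(\theta)$ is the infimum of $d_{\mathrm I}^{\mathrm F}(\theta,C_\delta(\gamma))$ over all tame dynamic metric spaces $\gamma$ given by points moving continuously on a line.*

The proof is in Appendix A.

### 3.2 The span

**Exchanges.** A *position* is a triple $(t,x,y)\in\mathbf R\times X\times X$, and its *clearance* is $u_t(x,y)$. Think of two walkers who share a clock and ride on $x$ and $y$. There are two kinds of moves.

- A *slide* changes $t$ continuously, forward or backward, keeping $x$ and $y$.
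- A *transfer* keeps $t$ and replaces $x$ or $y$ by a member of its own block of $\theta(t)$. This does not change the clearance.

An *exchange* is a finite sequence of moves from a position $(t,x,y)$ to $(t,y,x)$. Its clearance is the minimum clearance of the positions it passes through. The *span* of $\theta$ is the supremum of the clearances of its exchanges. Taking $x=y$ shows that it lies in $[0,\infty]$.

**Theorem 1 (Span theorem).** *For every formigram $\theta$,*
$$\tfrac12\operatorname{span}(\theta)\ \le\ \Delta(\theta)\ \le\ 4\operatorname{span}(\theta).$$
*Moreover, if $s=\operatorname{span}(\theta)$ is finite, there is a drawable $\varphi$ over the same set with $\theta\le\varphi\le S_{4s}\theta$.*

Thus $\varphi$ displays every meeting of $\theta$ at its true time. Any further meeting that it displays is accounted for by a chain of true meetings, each at most $4s$ away in time.

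**Theorem 2 (Stability of the span).** *For all formigrams $\theta,\theta'$,*
$$\operatorname{span}(\theta)\le\operatorname{span}(\theta')+2\,d_{\mathrm I}^{\mathrm F}(\theta,\theta').$$

Both theorems are proved in Section 4.

### 3.3 An example

Let $X=\{1,2,3,4\}$ and $0<k\le h$. Using bars to separate blocks, put
$$\theta(t)=\begin{cases}12|34,& t\le-h,\\ 1|2|3|4,& -h<t<h,\\ 13|24,& h\le t<h+k,\\ 1234,& t\ge h+k.\end{cases}$$
Two slides and four transfers give the exchange
$$(-h,1,4)\to(h,1,4)\to(h,3,2)\to(-h,3,2)\to(-h,4,1).$$
For $|t|\le h$ we have $u_t(1,4)=u_t(3,2)=\min\{h+|t|,\ h+k-t\}$. The exchange therefore has clearance $\min\{h,k\}=k$.

Now replace $13|24$ by $1|2|3|4$ on $[h,h+k/2)$, and by $1234$ on $[h+k/2,h+k)$. The new formigram is within $k/2$ of $\theta$. It is drawable, because its blocks are intervals of the order $1<2<3<4$. Theorem 1 gives $\operatorname{span}(\theta)=k$ and $\Delta(\theta)=k/2$. So the constant $\frac12$ in Theorem 1 and the constant $2$ in Theorem 2 are sharp.

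For $\varepsilon<h$, the formigram $S_\varepsilon\theta$ is given by the same formula with $h-\varepsilon$ in place of $h$. It has positive span and is not drawable. The amount of smoothing needed to remove the crossings can thus exceed $\Delta(\theta)$ by an arbitrary factor.

## 4 From the span to a drawing

A drawing decides, for any two separated individuals, which one is on top. A small span lets us make these decisions consistently for well separated pairs, but the resulting relation may contain cycles. We remove the cycles by sorting. The main difficulty is to maintain the sorted order over time so that only nearby individuals ever change places.

### 4.1 Orientations

Let $0\le a\le b<\infty$. An *$(a,b)$-orientation* of $\theta$ assigns a sign $\sigma_t(x,y)\in\{\pm1\}$ to each position with $u_t(x,y)>a$, subject to three rules.

- (O1) $\sigma_t(y,x)=-\sigma_t(x,y)$.
- (O2) $\sigma_t(x,y)$ is locally constant in $t$.
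- (O3) If $u_t(x,x')=0$ and $u_t(x,y)>b$, then $\sigma_t(x,y)=\sigma_t(x',y)$.

For example, a drawing $p$ gives the $(0,0)$-orientation $\sigma_t(x,y)=\operatorname{sign}(p_y(t)-p_x(t))$.

**Lemma 2.** *An $(s,s)$-orientation of $\theta$ exists if and only if $\operatorname{span}(\theta)\le s$.*

**Proof.** Call two positions of clearance greater than $s$ equivalent if they are joined by moves through such positions. An $(s,s)$-orientation is exactly a sign that is constant on equivalence classes and is negated by $(t,x,y)\mapsto(t,y,x)$. This involution permutes the classes, so such a sign exists if and only if no class is fixed. A class is fixed exactly when it contains an exchange of clearance greater than $s$. $\square$

**Lemma 3.** *In an $(a,b)$-orientation, $u_t(x,y)>u_t(x,z)+b$ implies $\sigma_t(x,y)=\sigma_t(z,y)$.*

**Proof.** Let $r=u_t(x,z)$. Choose $x=x_0,\dots,x_k=z$ and $s_i\in[t]^r$ with $u_{s_i}(x_{i-1},x_i)=0$. Since $u_t(x,x_i)\le r$, Lemma 1 gives $u_t(x_i,y)=u_t(x,y)>r+b$. Hence $u_s(x_i,y)>b$ for every $s\in[t]^r$. By (O2), the sign $\sigma_s(x_i,y)$ is constant on $[t]^r$. By (O3) at time $s_i$, it is the same for $x_{i-1}$ and $x_i$. $\square$

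**Lemma 4.** *Let $R$ be an $\varepsilon$-correspondence between $\theta$ and $\theta'$, and let $g:X\to Y$ have its graph in $R$. If $\sigma'$ is an $(a,b)$-orientation of $\theta'$, then $\sigma_t(x,y)=\sigma'_t(g(x),g(y))$ is an $(a+\varepsilon,b+2\varepsilon)$-orientation of $\theta$.*

**Proof.** By Lemma 1(3), the sign is defined whenever $u_t(x,y)>a+\varepsilon$. It inherits (O1) and (O2). If $u_t(x,x')=0$ and $u_t(x,y)>b+2\varepsilon$, then
$$u'_t(g(x),g(y))>b+\varepsilon\ge b+u'_t(g(x),g(x')).$$
Lemma 3 now gives (O3). $\square$

**Proof of Theorem 2.** Suppose that $s=\operatorname{span}(\theta')$ is finite and that $\varepsilon>d_{\mathrm I}^{\mathrm F}(\theta,\theta')$. By Lemmas 2 and 4, $\theta$ has an $(s+\varepsilon,s+2\varepsilon)$-orientation. This restricts to an $(s+2\varepsilon,s+2\varepsilon)$-orientation, so $\operatorname{span}(\theta)\le s+2\varepsilon$. $\square$

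### 4.2 Search trees of tournaments

Fix an $(a,b)$-orientation $\sigma$ of $\theta$.

**Admissible tournaments.** A *tournament* on $X$ chooses one of $x\to y$ and $y\to x$ for each pair of distinct elements. It is *admissible at time $t$* if $x\to y$ whenever $\sigma_t(x,y)=+1$. Pairs with $u_t(x,y)\le a$ may point either way.

**Search trees.** A *search tree* for a tournament is a binary tree with node set $X$ such that, for every node $v$, we have $x\to v$ for all $x$ in the left subtree of $v$, and $v\to x$ for all $x$ in its right subtree. Reading the nodes from left to right gives a linear order $<$ in which every subtree is an interval.

A new element is *inserted* in the usual way: it descends from the root according to the tournament and becomes a leaf. This preserves the search tree property and the order of the old elements. In particular, every tournament has a search tree.

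Building such a tree amounts to running quicksort on the tournament. This method is familiar from rank aggregation [1], and splitting by pivots is known to turn the modules of a tournament into intervals [18]. The next lemma is an approximate version of that fact. Its error does not grow with the depth of the tree.

**Lemma 5.** *Consider a search tree for a tournament that is admissible at $t$. Fix $w\in X$ and put $f=u_t(w,\cdot)$. For $x,z\in X$, let $M=\max\{f(x),f(z)\}$.*

1. *If $x\to y\to z$, then $f(y)\le M+b$.*
2. *If $x<y<z$ and one of $x,z$ is an ancestor of the other, then $f(y)\le M+2b$.*
3. *If $x<y<z$, then $f(y)\le M+3b$.*

**Proof.** (1) Suppose that $f(y)>M+b$. Lemma 1 gives $u_t(x,y)=f(y)$ and $u_t(x,z)\le M$. By Lemma 3, $\sigma_t(x,y)=\sigma_t(z,y)$. This contradicts $x\to y\to z$.

(2) By left–right symmetry, assume that $z$ is an ancestor of $x$. Then $x$ and $y$ lie in the left subtree of $z$, and so does their lowest common ancestor $q$. Either $q=x$ or $x\to q\to z$, so $f(q)\le M+b$ by (1). Either $y=q$ or $q\to y\to z$, so $f(y)\le M+2b$.

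(3) Let $v$ be the lowest common ancestor of $x$ and $z$. Either $v\in\{x,z\}$ or $x\to v\to z$, so $f(v)\le M+b$. If $y\ne v$, then $x<y<v$ or $v<y<z$, and (2) applies. $\square$

As time passes, arcs between nearby individuals may reverse. We repair the tree after each reversal, in the manner of a kinetic data structure [3].

**Lemma 6 (Repair lemma).** *Let $T,T'$ be tournaments that are both admissible at $t$. Given a search tree for $T$ with order $<$, there is a search tree for $T'$ whose order $<'$ agrees with $<$ on every pair $x,y$ with $u_t(x,y)>a+3b$.*

**Proof.** The tournaments differ only on pairs with $u_t\le a$. Reversing these arcs one at a time preserves admissibility, and a pair that keeps its order at every step keeps it overall. So we may assume that $T,T'$ differ on a single pair $\{z,v\}$.

If neither of $z,v$ is an ancestor of the other, keep the tree. Otherwise assume, by symmetry, that $z$ lies in the left subtree of $v$. Put $f=u_t(v,\cdot)$, so that $f(v)=0$ and $f(z)\le a$. Let $L$ and $W$ be the left and right subtrees of $z$. Every $w\in W$ satisfies $z\to w\to v$ in $T$, so Lemma 5(1) gives
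$$f(w)\le a+b\qquad(w\in W).\tag{1}$$

We modify the tree in two steps.

- Insert the elements of $W$, one by one, into the tree $L$. Put the result in place of the subtree rooted at $z$. Every element of $L\cup W$ stays on the same side of each proper ancestor of $z$. So we obtain a search tree for $T'$ restricted to $X\setminus\{z\}$.
- Insert $z$ from the root, using $T'$. It follows its old path down to $v$ and then turns right.

Only $z$ has changed sides with respect to $v$. By Lemma 1(1), it suffices to show that both members of any pair whose order has changed satisfy $f\le a+3b$.

First consider a changed pair not containing $z$. It lies in $L\cup W$ and contains some $w\in W$. If the other member $y$ is also in $W$, use (1). If $y\in L$, then $y<w$ before the repair, so $w<'y<'v$ after it. Since $v$ is an ancestor of $w$ in the new tree, Lemma 5(2) and (1) give $f(y)\le a+3b$.

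Now consider a changed pair $\{z,y\}$ with $y\ne v$. As $y$ has stayed on its side of $v$, either $z<y<v$ or $v<'y<'z$. In both trees $v$ is an ancestor of $z$. Lemma 5(2) gives $f(y)\le a+2b$. $\square$

### 4.3 From orders to drawings

**Schedules and runs.** A *schedule* consists of increasing times $(t_i)_{i\in\mathbf Z}$, unbounded in both directions, and linear orders $<_i$ on $X$. The order $<_i$ is *in force* on $[t_i,t_{i+1}]$. Given a partition and a linear order, a *run* is a maximal interval of the order that is contained in one block. The runs partition $X$.

**Lemma 7.** *Let $\psi$ be a formigram over $X$. Consider a schedule in which $<_{i-1}$ and $<_i$ agree on all pairs lying in different blocks of $\psi(t_i)$. Let $\varphi(t)$ be the partition into runs of $\psi(t)$ for an order in force at $t$. Then $\varphi$ is a well-defined drawable formigram, and $\varphi\le\psi$.*

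The proof is in Appendix A.

**Theorem 3.** *If $\theta$ has an $(a,b)$-orientation, then there is a drawable formigram $\varphi$ with $\theta\le\varphi\le S_{a+3b}\theta$.*

**Proof.** Choose increasing times $(t_i)_{i\in\mathbf Z}$, unbounded in both directions, that include the critical points of $S_a\theta$. On $(t_i,t_{i+1})$, the set of pairs with $u_t>a$ is constant, and so are their signs. Extend these signs to a tournament $T_i$. A pair with $u_t>a$ at an endpoint satisfies the same inequality nearby, with the same sign. Hence $T_i$ is admissible at every $t\in[t_i,t_{i+1}]$.

Take any search tree for $T_0$. Apply Lemma 6 at $t_1,t_2,\dots$ going forward, and at $t_0,t_{-1},\dots$ going backward. This gives a search tree for each $T_i$. The resulting orders $<_{i-1}$ and $<_i$ agree on all pairs with $u_{t_i}>a+3b$. Lemma 7, applied to $\psi=S_{a+3b}\theta$, yields a drawable $\varphi\le\psi$.

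Finally, let $t\in[t_i,t_{i+1}]$ and let $x<_iz$ share a block of $\theta(t)$. By Lemma 5(3) with $w=x$, every $y$ between them satisfies $u_t(x,y)\le3b$. So $x$ and $z$ lie in one run of $\psi(t)$. This proves $\theta\le\varphi$. $\square$

**Proof of Theorem 1.** Drawable formigrams have span zero by Lemma 2, so the lower bound follows from Theorem 2. If $s=\operatorname{span}(\theta)$ is finite, Lemma 2 and Theorem 3 give a drawable $\varphi$ with $\theta\le\varphi\le S_{4s}\theta$. Then $d_{\mathrm I}^{\mathrm F}(\theta,\varphi)\le4s$. $\square$

## 5 Complexity of removing crossings

In this section the input is a finite formigram. It is given by its critical points, which are rational, and by its values at these points and on the complementary intervals.

**Theorem 4.** *In polynomial time one can compute $\operatorname{span}(\theta)$, as well as a formigram $\varphi\ge\theta$ and a piecewise linear drawing of it, such that*
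$$d_{\mathrm I}^{\mathrm F}(\theta,\varphi)\le7\,\Delta(\theta).$$

Theorem 1 alone would give the factor 8. The improvement comes from using $(\varepsilon,2\varepsilon)$-orientations. The algorithm never evaluates $d_{\mathrm I}^{\mathrm F}$, which is itself NP-hard to compute [14]. By Theorem 2, half the difference of two spans is an efficiently computable lower bound for that distance.

**Theorem 5.** *It is NP-hard to distinguish finite formigrams with $\Delta(\theta)\le1$ from those with $\Delta(\theta)\ge2$. Hence, unless P = NP, no polynomial time algorithm approximates $\Delta$ within a factor $\rho<2$.*

Both proofs are in Appendix B.

## 6 Conclusion and Discussion

Up to universal constants, the error needed to draw a formigram without crossings equals the clearance with which two walkers can trade places on it. A formigram of positive finite span thus has a drawing whose error is nearly optimal, and an exchange certifying that it is.

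Three questions remain open. The best approximation factor achievable in polynomial time lies between 2 and 7, unless P = NP. We do not know whether the constant 4 in Theorem 1 can be lowered. Finally, our proof uses the presence of every individual at all times, both in Lemma 3 and in maintaining the search tree. We do not know whether a span theorem holds when individuals may appear and disappear.

## Appendix A

**Proof of Proposition 1.** Let $\gamma$ be given by trajectories $q_x$ on a line. Define $p_x(t)$ to be the Lebesgue measure of
$$\big[\min_yq_y(t),\ q_x(t)\big]\setminus\bigcup_y\,[q_y(t),\ q_y(t)+\delta].$$
This is continuous in $t$. We have $p_x(t)=p_{x'}(t)$ exactly when all gaps between consecutive points from $q_x(t)$ to $q_{x'}(t)$ are at most $\delta$. So $p$ is a drawing of $C_\delta(\gamma)$.

Conversely, let $p$ be a drawing of $\varphi$ and let $\eta>0$. Choose a locally finite increasing sequence $(t_i)_{i\in\mathbf Z}$ that includes the critical points and has gaps at most $\eta$. Let $m_i$ be the midpoint of $[t_i,t_{i+1}]$. At each $t_i$ and $m_i$, let $q_x$ be $\delta+1$ times the rank of $p_x$ among the distinct values of the drawing. Interpolate linearly.

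Let $t$ lie between $m_i$ and an endpoint $e\in\{t_i,t_{i+1}\}$. Individuals sharing a block of $\varphi(t)$ have equal values of $q$ at $t$. Individuals in different blocks of $\varphi(e)$ stay in different blocks from $e$ to $m_i$. So $p$ orders them in the same way at these two times, and their values of $q$ at $t$ differ by at least $\delta+1$.

Add distinct constants from $[0,\min\{\delta,1\}/2]$ to the trajectories. The points are then distinct at time $t_0$, as [14] requires of a dynamic metric space. The resulting $\gamma$ is piecewise linear, hence tame, and
$$\varphi(t)\le C_\delta(\gamma)(t)\le\varphi(e)\le S_\eta\varphi(t).$$
Thus $d_{\mathrm I}^{\mathrm F}(\varphi,C_\delta(\gamma))\le\eta$. The triangle inequality for $d_{\mathrm I}^{\mathrm F}$ [14, Theorem 1] completes the proof. $\square$

**Proof of Lemma 7.** Add the critical points of $\psi$ to the schedule, repeating orders as needed.

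For any partition and order, the run of $x$ strictly precedes the run of $y$ if and only if one of the following holds:

- $x<y$, and $x,y$ lie in different blocks;
- $x<w<y$ for some $w$ that shares a block with neither.

These conditions involve only the order of pairs in different blocks. So $<_{i-1}$ and $<_i$ give the same ordered list of runs at $t_i$, and $\varphi$ is well defined. Clearly $\varphi\le\psi$.

On $(t_i,t_{i+1})$ the list of runs is constant. By comparability of $\psi$, each of these runs is contained in a run at $t_i$ and in a run at $t_{i+1}$. Hence $\varphi$ is a formigram.

At each $t_i$ and at each midpoint $m_i$, let $p_x$ be the rank of the run containing $x$. Interpolate linearly. If $x<_iy$, then $p_y-p_x\ge0$ at $t_i$, $m_i$ and $t_{i+1}$. If this difference vanishes at $m_i$, it vanishes at both endpoints too. Otherwise it is positive throughout $(t_i,t_{i+1})$. Thus $p$ is a drawing of $\varphi$. $\square$

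## Appendix B

**Proof of Theorem 4.** Let $C$ consist of $0$ and the critical points of $\theta$, and put $G=\{(c+c')/2:c,c'\in C\}$.

*The functions $u_t$.* If $r=u_t(x,y)$ is positive and finite, then $t-r$ or $t+r$ is critical, since otherwise $r$ could be decreased. So $u_t(x,y)$, unless identically infinite, is at every $t$ the value of one of the affine functions $0$ and $\pm(t-c)$, with $c\in C$. No two of these functions agree outside $G$. By continuity, $u_t(x,y)$ is affine on each component of $\mathbf R\setminus G$.

Put $\bar G=G\cup\{\pm\infty\}$ and define $u_{\pm\infty}(x,y)\in\{0,\infty\}$ as a limit. All values $u_g(x,y)$ with $g\in\bar G$ can be found by polynomially many computations of common coarsenings.

*Finding an orientation.* Given $a\le b$, introduce a sign variable for each $(g,x,y)$ with $g\in\bar G$ and $u_g(x,y)>a$. Impose (O1) and (O3) at each $g$. Also require the variables of $(x,y)$ at consecutive points of $\bar G$ to be equal when both exist. This is a system of polynomially many equations of the form $\xi=\pm\xi'$, which graph search solves.

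Each $u_t(x,y)$ is monotone between consecutive points of $\bar G$. So an $(a,b)$-orientation gives a solution, with eventual signs used at $\pm\infty$.

Conversely, take a solution, and let $t$ lie strictly between consecutive points of $\bar G$. If $u_t(x,y)>a$, copy the sign from an endpoint $g$ with $u_g(x,y)\ge u_t(x,y)$. The result satisfies (O1) and (O2). If $u_t(x,x')=0$, this non-negative affine function vanishes on the whole interval and at both endpoints. So (O3) at $t$ follows from (O3) at $g$.

*Finiteness of $\Delta$.* Let $C\subset[-M,M]$. Define $\psi$ to equal $\theta(-M-1)$ for $t<0$, $\bigvee_s\theta(s)$ at $t=0$, and $\theta(M+1)$ for $t>0$. Then $d_{\mathrm I}^{\mathrm F}(\theta,\psi)\le M+1$. Fix an order of the blocks of $\psi(0)$. On each side of $0$, refine it to an order of $X$ in which the blocks on that side are intervals. Lemma 7 shows that $\psi$ is drawable. Hence $\Delta(\theta)$ and $\operatorname{span}(\theta)$ are finite.

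*The algorithm.* The system depends on $a,b$ only through the tests $u_g(x,y)>a$ and $u_g(x,y)>b$. So there is a least $s$ admitting an $(s,s)$-orientation, and a least $\varepsilon^*$ admitting an $(\varepsilon^*,2\varepsilon^*)$-orientation. Both occur among the finite values $u_g(x,y)$ and their halves, a list that includes $0$. We test all these candidates.

By Lemma 2, $s=\operatorname{span}(\theta)$. Lemma 4, applied to drawings, gives an $(\varepsilon,2\varepsilon)$-orientation for every $\varepsilon>\Delta(\theta)$. Hence $\varepsilon^*\le\Delta(\theta)$. Theorem 3 now produces a drawable $\varphi$ with
$$\theta\le\varphi\le S_{7\varepsilon^*}\theta.$$
In its construction the tournament need only change at the at most $2|C|$ critical points of $S_{\varepsilon^*}\theta$. Each change reverses at most $|X|^2$ arcs, and each reversal takes at most $|X|$ insertions. The proof of Lemma 7 supplies the drawing. $\square$

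**Proof of Theorem 5.** We reduce from Set Splitting, which is NP-complete [10, Problem SP4]. The input is a family of subsets of a finite set $V$, each of size at least 2. The question is whether some coloring $V\to\{\pm1\}$ is non-constant on every member of the family. We may assume that the family is non-empty and covers $V$.

*Individuals.* An *occurrence* $o$ is a pair consisting of a member of the family and one of its elements, denoted $v(o)$. Order the occurrences of each member cyclically, and write $o^+$ for the successor of $o$.

For each $o$, create two *hosts* $\ell_o$ and $r_o$, called *partners*. Let $H$ be the set of hosts. Give each host $h$ a *shadow* $h^*$, let $H^*$ be the set of shadows, and put $X=H\cup H^*$.

We define two partitions of $X$ by listing hosts. Each shadow belongs to the block of its host.

- $P^-$ has blocks $\{\ell_o:v(o)=v\}$ and $\{r_o:v(o)=v\}$ for $v\in V$.
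- $P^+$ has blocks $\{r_o,\ell_{o^+}\}$.

Both partitions separate every pair of partners.

A *transversal* is a subset of $H$ containing exactly one host from each pair of partners. A *round* is a list containing, for each two hosts that are not partners, a transversal that contains both. Let $A_1,\dots,A_m$ consist of $\binom{|H|}{2}$ consecutive rounds.

*The formigram.* Put $\theta(t)=P^-$ for $t\le0$ and $\theta(t)=P^+$ for $t\ge10(m+1)$. In between, the blocks are the pairs $\{h,h^*\}$, with the following exceptions near each time $\tau_j=10j$, for $1\le j\le m$.

- If $h\in A_j$, its shadow is *away* during $(\tau_j-2,\tau_j+4)$.
- If $h\notin A_j$, its shadow is away during $(\tau_j-4,\tau_j+2)$.
- While $h^*$ is away, $h$ and $h^*$ are singletons, except that at time $\tau_j$ all the shadows form one block.

This is a finite formigram of polynomial size. By construction,
$$H^*\cup A_j\ \text{ is a block of }S_1\theta(\tau_j-1),\qquad H^*\cup(H\setminus A_j)\ \text{ is a block of }S_1\theta(\tau_j+1).\tag{2}$$

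We also claim that
$$u_t(\ell_o,r_o)\ge2\quad\text{for all }t\text{ and }o.\tag{3}$$
Let $I$ be a closed interval of length less than 4. If $I$ contains no $\tau_j$, then the values of $\theta$ on $I$ all refine $P^-$ or all refine $P^+$. If $I$ contains $\tau_j$, it lies in $(\tau_j-2,\tau_j+4)$ or in $(\tau_j-4,\tau_j+2)$. One of the two partners is then a singleton throughout $I$. In every case $\bigvee_{s\in I}\theta(s)$ separates the partners, which proves (3).

*If a valid coloring exists, then $\Delta(\theta)\le1$.* Call an order on $H$ *correct* if $\ell_o$ precedes $r_o$ exactly when $v(o)$ has color $+1$. There is a correct order $\prec^-$ in which the hosts of each block of $P^-$ are consecutive.

There is also such an order $\prec^+$ for $P^+$. Indeed, the partner pairs join the blocks of $P^+$ into disjoint cycles, one for each member of the family. Correctness prescribes a direction for each edge. No cycle is directed consistently, because no member is monochromatic. So the blocks can be sorted topologically.

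Start from $\prec^-$. In each round, if the current order differs from $\prec^+$, choose two adjacent hosts that $\prec^+$ orders the other way. They are not partners, since both orders are correct. So they belong to some $A_j$ of this round. Swap them at time $\tau_j-1$. The order stays correct and loses one inversion relative to $\prec^+$. After the last round it equals $\prec^+$.

Extend these orders to $X$ by placing each shadow immediately before its host. By (2), the resulting schedule satisfies Lemma 7 for $\psi=S_1\theta$. We obtain a drawable $\varphi\le S_1\theta$.

It remains to check that $\theta\le S_1\varphi$. If $t$ is not one of the $\tau_j$, every block of $\theta(t)$ is an interval of the order in force, so $\theta(t)\le\varphi(t)$. On $[\tau_j-1,\tau_j+1]$, any two consecutive elements of the order in force are a host and a shadow. By (2), they share a run at $\tau_j-1$ or at $\tau_j+1$. Hence $S_1\varphi(\tau_j)=\{X\}\ge\theta(\tau_j)$. Therefore $\Delta(\theta)\le1$.

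*If $\Delta(\theta)<2$, then a valid coloring exists.* Take $\varepsilon<2$ and an $\varepsilon$-correspondence from $\theta$ to a formigram with a drawing $p$. With $g$ as in Lemma 4,
$$\sigma_t(x,y)=\operatorname{sign}\big(p_{g(y)}(t)-p_{g(x)}(t)\big)$$
is an $(\varepsilon,2\varepsilon)$-orientation of $\theta$. By (3) and (O2), the sign $s_o=\sigma_t(\ell_o,r_o)$ is defined for all $t$ and is independent of $t$.

At $t=-4$, individuals in different blocks of $P^-$ satisfy $u_t\ge4>2\varepsilon$. By (O1) and (O3), $s_o$ depends only on $v(o)$. This defines a coloring of $V$.

At $t=10(m+1)+4$, the same argument for $P^+$ gives $s_o=\sigma_t(\ell_o,\ell_{o^+})$. If some member of the family were monochromatic, the real numbers $p_{g(\ell_o)}(t)$ would increase strictly, or decrease strictly, all the way around its cycle of occurrences. This is impossible, so the coloring is valid. $\square$
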